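\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Uset}{\mathsf{U}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\mis}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{abstract}
This note gives converse Lyapunov theorems for incremental input-to-state
stability ($\delta$-ISS) with respect to a continuous metric. The input set is
arbitrary, and the dynamics are forward complete and locally Lipschitz in the
state, uniformly in the input. A continuous Lyapunov function in implication
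form exists exactly when the system is $\delta$-ISS. One in dissipation form
exists exactly when, in addition, bounded changes of the input on time sets of
small measure have a uniformly small effect. This additional condition cannot
be omitted: a smooth planar system disproves the $\delta$-ISS characterization
stated by Zamani and Majumdar, even if the metric may be changed. The Lyapunov
functions can be taken smooth if the input set is compact, or if the Lipschitz
condition is global and the metric is uniformly continuous, but not in general.
For backward complete $\delta$-ISS systems with a compact input set and a
bounded trajectory, the additional condition can always be achieved by a change
of metric.
\end{abstract}

\title[Incremental Lyapunov functions]{Incremental Lyapunov functions beyond
compact convex input sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

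\section{Control Systems and Stability Notions}

\subsection{Notation}
We write $\Z$ for the integers, $\N$ for the positive integers,
$\R^+=(0,\infty)$, $\R_0^+=[0,\infty)$, and $r_+=\max\{r,0\}$. The Euclidean
norm is $\|\cdot\|$, the essential supremum norm of a signal is
$\|\cdot\|_\infty$, and smooth means $C^\infty$. The class $\Kinf$ consists of
the increasing homeomorphisms of $\R_0^+$. The class $\KL$ consists of the
continuous functions $\beta$ on $\R_0^+\times\R_0^+$ such that
$\beta(\cdot,t)\in\Kinf$ for each $t$ and $\beta(r,\cdot)$ decreases to zero for
each $r>0$. Two elementary facts about a nondecreasing function
$\varphi:\R_0^+\to\R_0^+$ will be used repeatedly (see, e.g., \cite{Kel14}):
\begin{itemize}
\item[(K1)] if $\varphi(r)\to0$ as $r\to0$, then $\varphi$ has a $\Kinf$
majorant;
\item[(K2)] if $\varphi$ is unbounded and is positive on $\R^+$, then $\varphi$
has a globally Lipschitz $\Kinf$ minorant.
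\end{itemize}
In (K2), any $\Kinf$ minorant $\alpha$ yields the Lipschitz one
$r\mapsto\min_{0\le s\le r}(\alpha(s)+r-s)$.

A metric $\dd$ on $\R^n$ is called \emph{continuous} if, for each $y$, we have
$\dd(x,y)\to0$ as $\|x-y\|\to0$. By the triangle inequality, $\dd$ is then a
continuous function on $\R^{2n}$. It is called \emph{uniformly continuous} if
this convergence is uniform in $y$. For $z=(x,x')$ and $\bar z=(\bar x,\bar x')$
in $\R^{2n}$, we put $\dd(z)=\dd(x,x')$ and
$\widehat\dd(z,\bar z)=\dd(x,\bar x)+\dd(x',\bar x')$. Note that
$|\dd(z)-\dd(\bar z)|\le\widehat\dd(z,\bar z)$.

\subsection{Control Systems}
We work with the systems of \cite{ZM11}. The admissible inputs are specified so
that trajectories also exist when the input set is not compact.

\begin{definition}\label{def:system}
A control system $\Sigma=(\R^n,\Uset,\mathcal U,f)$ consists of:
\begin{itemize}
\item the state space $\R^n$ and a nonempty input set $\Uset\subseteq\R^m$;
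\item the set $\mathcal U$ of measurable functions $\upsilon:\R_0^+\to\Uset$
that map each bounded interval into a compact subset of $\Uset$;
\item a continuous map $f:\R^n\times\Uset\to\R^n$ such that, on each compact
subset of $\R^n$, the maps $f(\cdot,u)$, $u\in\Uset$, have a common Lipschitz
constant.
\end{itemize}
\end{definition}

The solution of $\dot\xi=f(\xi,\upsilon)$ with $\xi(0)=x$ is denoted by
$\xi_{x\upsilon}$. We call $\Sigma$ \emph{forward complete} if all these
solutions are defined on $\R_0^+$, and \emph{backward complete} if the system
with $-f$ in place of $f$ is forward complete.

Since trajectories are compared in pairs, for $z=(x,x')$,
$w=(u,u')\in\Uset^2$, and $\omega=(\upsilon,\upsilon')\in\mathcal U^2$ we
abbreviate:
\[
F(z,w)=\bigl(f(x,u),f(x',u')\bigr),\qquad
\zeta_{z\omega}=(\xi_{x\upsilon},\xi_{x'\upsilon'}),\qquad
\mis{w}=\|u-u'\|.
\]

\subsection{Stability notions}
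The first two notions are due to Angeli for the Euclidean metric, and to Zamani
and Tabuada for general metrics.

\begin{definition}[\cite{Ang02,ZT11}]\label{def:stability}
A forward complete control system $\Sigma$ is incrementally input-to-state
stable ($\delta$-ISS) for a metric $\dd$ if there are $\beta\in\KL$ and
$\gamma\in\Kinf$ such that, for all $z\in\R^{2n}$,
$\omega=(\upsilon,\upsilon')\in\mathcal U^2$, and $t\ge0$:
\begin{equation}\label{eq:iss}
\dd(\zeta_{z\omega}(t))\le\beta(\dd(z),t)+\gamma(\|\upsilon-\upsilon'\|_\infty).
\end{equation}
It is incrementally globally asymptotically stable ($\delta$-GAS) for $\dd$ if
\eqref{eq:iss} is required only when $\upsilon=\upsilon'$.
\end{definition}

The properties called $\delta_\exists$-ISS and $\delta_\exists$-GAS in
\cite{ZM11} are $\delta$-ISS and $\delta$-GAS for some metric. After enlarging
$\beta$, we always assume that $\beta(r,0)\ge r$.

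Inequality \eqref{eq:iss} controls changes of the input that have small
amplitude. The next notion concerns changes that have small total duration.

\begin{definition}\label{def:pulse}
A forward complete control system $\Sigma$ is pulse-insensitive for a metric
$\dd$ if for all $R,\varepsilon>0$ there is $\tau(R,\varepsilon)>0$ with the
following property. If $\upsilon,\upsilon'\in\mathcal U$ satisfy
$\|\upsilon(s)-\upsilon'(s)\|\le R$ on $[0,1]$, and the set
$\{s\in[0,1]:\upsilon(s)\ne\upsilon'(s)\}$ has measure at most
$\tau(R,\varepsilon)$, then:
\[
\dd(\xi_{x\upsilon}(t),\xi_{x\upsilon'}(t))\le\varepsilon
\qquad\text{for all }x\in\R^n,\ t\in[0,1].
\]
\end{definition}

Like the notions of Definition \ref{def:stability}, this property is preserved
by a change of coordinates when the metric is transported with the system.

\subsection{Characterizations of incremental stability}
For a continuous function $V$ on $\R^{2n}$ and a constant input pair
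$w\in\Uset^2$, let
\[
DV(z,w)=\limsup_{h\downarrow0}\frac{V(\zeta_{zw}(h))-V(z)}{h}.
\]
If $V$ is $C^1$, then $DV(z,w)=\frac{\partial V}{\partial x}f(x,u)
+\frac{\partial V}{\partial x'}f(x',u')$.

\begin{definition}\label{def:lyap}
Let $\Sigma$ be a control system, $\dd$ a metric, and $V:\R^{2n}\to\R_0^+$ a
continuous function such that, for some
$\underline\alpha,\overline\alpha\in\Kinf$:
\begin{itemize}
\item[(i)] $\underline\alpha(\dd(z))\le V(z)\le\overline\alpha(\dd(z))$ for all
$z$.
\end{itemize}
Consider the following conditions, in which $\kappa>0$, $\sigma\in\Kinf$, and
$(z,w)$ ranges over $\R^{2n}\times\Uset^2$:
\begin{itemize}
\item[(ii)] $DV(z,w)\le-\kappa V(z)$ whenever $\mis w=0$;
\item[(iii)] $DV(z,w)\le-\kappa V(z)+\sigma(\mis w)$;
\item[(iv)] $DV(z,w)\le-\kappa V(z)$ whenever $V(z)>\sigma(\mis w)$.
\end{itemize}
We call $V$ a $\delta$-GAS Lyapunov function for $\dd$ if (ii) holds for some
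$\kappa$. We call it a $\delta$-ISS Lyapunov function for $\dd$ in dissipation
form if (iii) holds, and in implication form if (iv) holds, for some $\kappa$
and $\sigma$.
\end{definition}

The smooth functions satisfying (i) and (ii), or (i) and (iii), are the
Lyapunov functions of Zamani and Majumdar \cite{ZM11}; see also \cite{ZWM12}.
Theorem 1.10 in \cite{ZM11} characterizes $\delta$-GAS in this way for compact
$\Uset$ and continuous $\dd$. Theorem 1.12 in \cite{ZM11} asserts that, if
$\Uset$ is also convex, a forward complete system is $\delta$-ISS exactly when
it has a smooth Lyapunov function in dissipation form.

For the Euclidean metric, Angeli \cite{Ang02} obtained smooth functions in
implication form when $\Uset$ is compact and convex. Without compactness,
continuous Lyapunov functions are known for $\delta$-GAS \cite{Ang02} and for
integral variants of $\delta$-ISS \cite{Ang09,SM23}. The closest of these
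results is due to Schiller and M\"uller \cite{SM23}. Under a global Osgood
condition on $f$, they show that a continuous function in dissipation form
exists exactly when a time-discounted integral estimate holds. Their Remark 2
leaves open when such an estimate follows from one in the supremum norm.

We show in Theorem \ref{thm:counter} that Theorem 1.12 in \cite{ZM11} is false
as stated. Theorems \ref{thm:implication} and \ref{thm:main} replace it by
exact characterizations for an arbitrary input set, and the latter answers the
question in \cite{SM23} for systems of the present form, which have no outputs.
Corollary \ref{cor:lipschitz} proves the equivalence asserted in \cite{ZM11},
with a smooth function and any input set, when $f$ is globally Lipschitz and
$\dd$ is uniformly continuous. Theorem \ref{thm:metric} proves it up to a change
of metric for backward complete systems with a compact input set and a bounded
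trajectory. Theorem \ref{thm:nonsmooth} shows that smoothness can be impossible
when $\Uset=\R^2$.

We begin with the standard estimates provided by a Lyapunov function.

\begin{lemma}\label{lem:direct}
Let $\Sigma$ be forward complete, and let $V$ be continuous and satisfy (i).
Then $\dd$ is continuous. Condition (iii) implies:
\begin{equation}\label{eq:Vint}
V(\zeta_{z\omega}(t))\le e^{-\kappa t}V(z)
+\int_0^te^{-\kappa(t-s)}\sigma(\mis{\omega(s)})\,ds,
\end{equation}
and condition (ii) implies \eqref{eq:Vint} for $\upsilon=\upsilon'$. Condition
(iv) implies:
\begin{equation}\label{eq:Vmax}
V(\zeta_{z\omega}(t))\le\max\bigl\{e^{-\kappa t}V(z),\,
\sigma(\|\upsilon-\upsilon'\|_\infty)\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
As $x\to y$, we have $\underline\alpha(\dd(x,y))\le V(x,y)\to V(y,y)=0$, so
$\dd$ is continuous. For piecewise constant $\omega$, the estimates follow from
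the comparison lemma for Dini derivatives. On $[0,t]$, a general $\omega$ is the
almost everywhere limit of piecewise constant functions with values in its
essential range, which is a compact subset of $\Uset^2$. The corresponding
trajectories converge by Gronwall's inequality and dominated convergence, and
the estimates pass to the limit.
\end{proof}

The proof of Theorem 1.12 in \cite{ZM11} ends by passing from the implication
form to the dissipation form through Remark 2.4 in \cite{SW95}. That argument
takes a maximum over a ball around an equilibrium. Its counterpart here is a
tube around the diagonal, which is not compact. The following theorem shows that
the conclusion itself fails. Its second equation was inspired by a time-varying,
non-incremental example of Edwards, Lin, and Wang \cite{ELW00}; see also Remark
8 in \cite{MM04}.

\begin{theorem}\label{thm:counter}
Let $g(s)=e^{s-1/s}$ for $s>0$ and $g(s)=0$ for $s\le0$. The smooth control
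system
\begin{equation}\label{eq:counter}
\dot\xi_1=-(1+\xi_1^2)\xi_1,\qquad
\dot\xi_2=-\xi_2+(1+\xi_1^2)\,g(\upsilon-\xi_2),\qquad \Uset=[0,1],
\end{equation}
is forward complete and satisfies:
\begin{equation}\label{eq:counterISS}
\|\xi_{x\upsilon}(t)-\xi_{x'\upsilon'}(t)\|
\le2e^{-t}\|x-x'\|+\|\upsilon-\upsilon'\|_\infty .
\end{equation}
However, there is no metric for which it has a $\delta$-ISS Lyapunov function in
dissipation form, even a merely continuous one.
\end{theorem}

\begin{proof}
The function $|\xi_1|$ is nonincreasing, $\dot\xi_2<0$ when $\xi_2\ge1$, and
$\dot\xi_2>0$ when $\xi_2<0$. Hence the system is forward complete, and the
strip $0\le\xi_2\le1$ is forward invariant.

Let $\xi=\xi_{x\upsilon}$, $\xi'=\xi_{x'\upsilon'}$,
$r=\|\upsilon-\upsilon'\|_\infty$, and $a(t)=e^{-t}\|x-x'\|$. The first equation
gives $|\xi_1-\xi_1'|\le a$. Since $s\mapsto\log(1+s^2)$ is $1$-Lipschitz, we
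get $1+\xi_1^2\le e^{a}(1+(\xi_1')^2)$. At almost every time at which
$\xi_2-\xi_2'>r+a$, we have $\upsilon-\xi_2\le\upsilon'-\xi_2'-a$. Since
$e^{-s}g(s)$ is nondecreasing, this gives
$g(\upsilon-\xi_2)\le e^{-a}g(\upsilon'-\xi_2')$, and therefore:
\[
\frac{d}{dt}(\xi_2-\xi_2'-r-a)\le-(\xi_2-\xi_2')+a<0 .
\]
As $\xi_2-\xi_2'\le r+a$ at time zero, this inequality holds at all times. By
symmetry $|\xi_2-\xi_2'|\le r+a$, and \eqref{eq:counterISS} follows.

Now fix $\tau\in(0,1)$ and take $x=x'=(N,0)$ with $N>0$. Let $\upsilon'\equiv0$,
and let $\upsilon$ be $1$ on $[0,\tau]$ and $0$ afterwards. Then
$\xi_2'\equiv0$ and $0<\xi_1(t)=\xi_1'(t)\le(2t)^{-1/2}$. If $\xi_2\le1/2$
throughout $[0,\tau]$, then:
\[
\frac12\ge\xi_2(\tau)\ge-\frac\tau2+g(1/2)\int_0^\tau(1+\xi_1^2)\,dt
=-\frac\tau2+g(1/2)\log\frac{N}{\xi_1(\tau)}.
\]
This is false for large $N$. For such $N$, the coordinate $\xi_2$ exceeds $1/2$
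at some time in $[0,\tau]$, and $\dot\xi_2\ge-\xi_2$ yields
$\xi_2(1)\ge1/(2e)$. Thus $(\xi(1),\xi'(1))$ belongs to the compact set
\[
K=\bigl\{\bigl((p,q),(p,0)\bigr):0\le p\le1,\ 1/(2e)\le q\le1\bigr\},
\]
which is independent of $\tau$ and disjoint from the diagonal. If $V$ were a
Lyapunov function in dissipation form for some metric, then (i) and
\eqref{eq:Vint} would give $0<\min_KV\le\tau\sigma(1)$ for every
$\tau\in(0,1)$, a contradiction.
\end{proof}

We turn to the converse theorems. The following hypothesis is used only to
obtain smoothness.

\begin{definition}\label{def:tame}
A control system $\Sigma$ and a metric $\dd$ form a tame pair if there is a
matrix $C\in\R^{n\times n}$ such that, for each of the sets
$Q_R=\{x:\|Cx\|\le R\}$, $R>0$:
\begin{itemize}
\item[(a)] the maps $f(\cdot,u)$, $u\in\Uset$, have a common Lipschitz constant
on $Q_R$;
\item[(b)] $Cf$ is bounded on $Q_R\times\Uset$;
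\item[(c)] $\dd(x,y)\to0$ as $\|x-y\|\to0$, uniformly for $x,y\in Q_R$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:tame}
Taking $C=I$, we see that the pair is tame if $\dd$ is continuous and
$f(0,\Uset)$ is bounded. This covers every compact $\Uset$, convex or not.
Taking $C=0$, we see that the pair is tame, for any $\Uset$, if $\dd$ is
uniformly continuous and $f$ is globally Lipschitz in $x$, uniformly in $u$.
\end{remark}

We call a function $W$ on $\R^{2n}$ \emph{regular} if for all $R,\varepsilon>0$
there is $\delta>0$ such that $|W(z)-W(\bar z)|\le\varepsilon$ whenever
$\dd(z)\le R$ and $\widehat\dd(z,\bar z)\le\delta$. When $\dd$ is continuous, a
regular function is continuous.

Three technical lemmas precede the characterizations. The first uses
mollification and a partition of unity, as in \cite{LSW96}. To allow unbounded
velocities, the error is estimated as in the commutator lemma of Friedrichs and
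of DiPerna and Lions \cite{DL89}.

\begin{lemma}\label{lem:approx}
Let $\Sigma$ be forward complete, let $(\Sigma,\dd)$ be tame, and let $W$ be a
regular function satisfying (i). For all $M,\varepsilon>0$ there is a smooth
$\widetilde W:\R^{2n}\to\R$ such that
$|\widetilde W-\min\{W,M\}|\le\varepsilon$ and:
\begin{equation}\label{eq:approx}
D\widetilde W(z,w)\le\varepsilon
+\sup\bigl\{DW(y,w):|W(y)-W(z)|\le\varepsilon\bigr\}
\end{equation}
for all $w\in\Uset^2$ and all $z$ with $W(z)<M-\varepsilon$.
\end{lemma}

\begin{proof}
The function $Y=\min\{W,M\}$ is regular and equals $M$ where
$\dd(z)\ge\underline\alpha^{-1}(M)$. It is therefore uniformly continuous for
$\widehat\dd$. By (c), it is uniformly continuous in the Euclidean sense on each
$Q_R\times Q_R$. Let $\phi\ge0$ be smooth, supported in the unit ball of
$\R^{2n}$, and of integral one. Put
$\phi_\delta=\delta^{-2n}\phi(\cdot/\delta)$, $Y_\delta=Y*\phi_\delta$, and
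$c=2n+\int\|\nabla\phi\|$.

Fix $z$ and $w$, and write $G=F(\cdot,w)$. Suppose that, on the open ball of
radius $2\delta$ around $z$, the field $G$ is $L$-Lipschitz,
$|Y-Y(z)|\le\eta$, and $DY(\cdot,w)\le b$ for some $b\in\R$. We claim that:
\begin{equation}\label{eq:commutator}
DY_\delta(z,w)\le b+cL\eta .
\end{equation}
Let $\Phi_s$ be the flow of $G$, and let $\varphi(y)=\phi_\delta(z-y)$. For
$h>0$ we have:
\begin{equation}\label{eq:transport}
\int\varphi\,(Y\circ\Phi_h-Y)\,dy
=-\int_0^h\!\!\int(Y\circ\Phi_s)\dv(\varphi G)\,dy\,ds .
\end{equation}
Indeed, if $Y$ is smooth, then $Y\circ\Phi_s$ is locally Lipschitz and
$\partial_s(Y\circ\Phi_s)=\nabla(Y\circ\Phi_s)\cdot G$ wherever $Y\circ\Phi_s$
is differentiable, so \eqref{eq:transport} is an integration by parts. The
identity extends to continuous $Y$ by locally uniform approximation. For small
$h$, we have $Y\circ\Phi_h-Y\le bh$ on the support of $\varphi$. Dividing
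\eqref{eq:transport} by $h$ and letting $h\to0$ gives
$-\int Y\dv(\varphi G)\le b$. Since the divergence of a compactly supported
Lipschitz field has integral zero, we also have:
\begin{align*}
DY_\delta(z,w)&=-\int Y\,\nabla\varphi\cdot G(z)\\
&=-\int Y\dv(\varphi G)+\int(Y-Y(z))\dv\bigl(\varphi\,(G-G(z))\bigr).
\end{align*}
The last divergence is bounded in absolute value by
$L\delta\|\nabla\varphi\|+2nL\varphi$, whose integral is $cL$. This proves
\eqref{eq:commutator}. Observe that the size of $G$ does not enter the bound.

Let $\{\widetilde\psi_j\}_{j\in\N}$ be a smooth, locally finite partition of
unity on $\R^{2n}$ with compact supports, and put
$\psi_j(z)=\widetilde\psi_j(Cx,Cx')$. The $2$-neighborhood of the support of
$\psi_j$ lies in some $Q_R\times Q_R$. By (a), all the fields $F(\cdot,w)$ have
a common Lipschitz constant $L_j$ there. By (b),
$B_j=\sup_{z,w}|D\psi_j(z,w)|$ is finite. Choose $\eta_j\in(0,\varepsilon]$ with
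$cL_j\eta_j\le\varepsilon/2$ and $B_j\eta_j\le2^{-j-1}\varepsilon$. Then choose
$\delta_j\in(0,1)$ such that $|Y(y)-Y(z)|\le\eta_j$ whenever $z$ is in the
support of $\psi_j$ and $\|y-z\|\le2\delta_j$.

The function $\widetilde W=\sum_j\psi_jY_{\delta_j}$ is smooth and satisfies
$|\widetilde W-Y|\le\varepsilon$. Since $\sum_jD\psi_j=0$, we have:
\[
D\widetilde W=\sum_j\psi_j\,DY_{\delta_j}+\sum_j(Y_{\delta_j}-Y)\,D\psi_j,
\]
and the second sum is at most $\varepsilon/2$. Suppose that
$W(z)<M-\varepsilon$, and let $b\in\R$ be any upper bound for the supremum in
\eqref{eq:approx}. If $z$ is in the support of $\psi_j$, then $Y=W$ and
$|W-W(z)|\le\varepsilon$ on the ball of radius $2\delta_j$ around $z$. By
\eqref{eq:commutator}, the first sum is at most $b+\varepsilon/2$ at $(z,w)$.
This proves \eqref{eq:approx}.
\end{proof}

The second lemma removes the additive error and gives smoothness on the whole
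space, including the diagonal.

\begin{lemma}\label{lem:smooth}
Let $\Sigma$ be forward complete and let $(\Sigma,\dd)$ be tame. If there is a
regular Lyapunov function for $\dd$ of one of the three kinds in Definition
\ref{def:lyap}, then there is a smooth one of the same kind.
\end{lemma}

\begin{proof}
Let $W$ be the given function. We may assume that $\kappa\le1$. For $k\in\Z$,
let $W_k$ be given by Lemma \ref{lem:approx} with $M=5\cdot2^k$ and
$\varepsilon=\varepsilon_k=\kappa2^k/16$. Fix a smooth $\theta:\R\to\R$ with
$\theta(0)=0$ and $0\le\theta'\le1$, such that $\theta'$ vanishes outside
$(1/2,4)$, is nondecreasing on $(-\infty,3]$, and equals $1$ on $[3/4,3]$. Then
$0\le\theta\le4$, and $\theta(s)\le s\theta'(s)$ for $s\le3$. Define:
\[
V_k=2^k\theta(2^{-k}W_k),\quad p_k=\theta'(2^{-k}W_k),\quad
V=\sum_{k\in\Z}a_kV_k,\quad P=\sum_{k\in\Z}a_kp_k .
\]
Here $(a_k)$ is a positive nondecreasing sequence with $a_k=1$ for $k\ge0$. For
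$k<0$, we take $a_k$ so small that $a_kV_k$ and its derivatives of order at most
$|k|$ are bounded by $2^k$ on the ball $\|z\|\le|k|$. Since $V_k$ vanishes where
$W\le7\cdot2^k/16$, the sum over $k\ge0$ is locally finite. Hence $V$ is smooth
and can be differentiated term by term. On the diagonal, $V$ attains its minimum
value $0$, so its gradient vanishes and (ii)--(iv) hold there.

Fix $z$ outside the diagonal. If $p_k(z)\ne0$, then:
\begin{equation}\label{eq:active}
\tfrac7{16}2^k<W(z)<\tfrac{65}{16}2^k,\qquad\text{and hence}\qquad
\varepsilon_k<\kappa W(z)/7 .
\end{equation}
This happens for at most four indices, so $P(z)\le4$. Let $l$ satisfy
$2^l\le W(z)<2^{l+1}$. Then $15/16\le2^{-l}W_l(z)\le33/16$, so $p_l(z)=1$ and
$V_l(z)\ge2^l/8$. The terms of $V(z)$ with $k\le l$ add up to at most
$8a_l2^l\le8a_lp_l(z)W(z)$. For $k>l$, we have $2^{-k}W_k(z)\le3$, and
\eqref{eq:active} gives $V_k(z)\le p_k(z)W_k(z)\le2p_k(z)W(z)$. Therefore:
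\begin{equation}\label{eq:sandwich}
a_l2^l/8\le V(z)\le8P(z)W(z)\le32W(z).
\end{equation}
By (K2), $V$ satisfies (i).

Suppose now that $w\in\Uset^2$ and $s\ge0$ are such that:
\begin{equation}\label{eq:supply}
DW(y,w)\le-\kappa W(y)+s\qquad\text{whenever }W(y)\ge W(z)/2 .
\end{equation}
For every $k$ with $p_k(z)\ne0$, inequalities \eqref{eq:approx} and
\eqref{eq:active} give
$DW_k(z,w)\le-\kappa W(z)+2\varepsilon_k+s\le-\kappa W(z)/2+s$. Since
$DV=\sum_ka_kp_kDW_k$, we conclude from \eqref{eq:sandwich} that:
\[
DV(z,w)\le-\frac{\kappa}{16}V(z)+4s .
\]
If $W$ satisfies (ii), then \eqref{eq:supply} holds with $s=0$ when $\mis w=0$.
If $W$ satisfies (iii), it holds with $s=\sigma(\mis w)$. If $W$ satisfies (iv),
it holds with $s=0$ when $V(z)>64\sigma(\mis w)$, because then
$W(z)>2\sigma(\mis w)$ by \eqref{eq:sandwich}. In each case, $V$ is of the same
kind as $W$.
\end{proof}

The third lemma produces regular functions. Weighted suprema of this kind are
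standard \cite{TP00,Ang02}, and versions with a supply term appear in
\cite{Ang09,SM23}.

\begin{lemma}\label{lem:value}
Let $\Sigma$ be $\delta$-GAS for a continuous metric $\dd$, and let
$\Omega\subseteq\Uset^2$ be nonempty. Let
$\alpha,\overline\alpha:\R_0^+\to\R_0^+$ be nondecreasing, with $\alpha$
globally Lipschitz, and let $\sigma\in\Kinf$ or $\sigma\equiv0$. Assume that:
\begin{equation}\label{eq:discount}
\alpha(\dd(\zeta_{z\omega}(t)))\le e^{-2t}\overline\alpha(\dd(z))
+\int_0^te^{-2(t-s)}\sigma(\mis{\omega(s)})\,ds
\end{equation}
for all $z$, all $t\ge0$, and all $\omega\in\mathcal U^2$ with values in
$\Omega$. Then there is a regular function $W$ such that
$\alpha(\dd(z))\le W(z)\le\overline\alpha(\dd(z))$ and
$DW(z,w)\le-W(z)+\sigma(\mis w)$ for all $z$ and all $w\in\Omega$.
\end{lemma}

\begin{proof}
With $\omega$ ranging over the input pairs with values in $\Omega$, define:
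\[
W(z)=\sup_{t\ge0,\ \omega}\Bigl[e^t\alpha(\dd(\zeta_{z\omega}(t)))
-\int_0^te^s\sigma(\mis{\omega(s)})\,ds\Bigr].
\]
The bracket equals $\alpha(\dd(z))$ at $t=0$. By \eqref{eq:discount}, it is
always at most $e^{-t}\overline\alpha(\dd(z))$. This gives the bounds on $W$. It
also gives $0\le W(z)-W^T(z)\le e^{-T}\overline\alpha(\dd(z))$, where $W^T$ is
the supremum restricted to $t\le T$. The triangle inequality and $\delta$-GAS
yield, for all $t$ and $\omega$:
\[
|\dd(\zeta_{z\omega}(t))-\dd(\zeta_{\bar z\omega}(t))|
\le2\beta(\widehat\dd(z,\bar z),0).
\]
Let $L$ be the Lipschitz constant of $\alpha$. For $\dd(z)\le R$ and
$\widehat\dd(z,\bar z)\le1$, we obtain:
\[
|W(z)-W(\bar z)|\le e^{-T}\overline\alpha(R+1)
+2Le^T\beta(\widehat\dd(z,\bar z),0).
\]
As $T$ is arbitrary, $W$ is regular. Finally, restricting the supremum to
$t\ge h$ and to pairs equal to $w$ on $[0,h)$ gives
$W(z)\ge e^hW(\zeta_{zw}(h))-(e^h-1)\sigma(\mis w)$. Letting $h\to0$ yields the
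bound on $DW$.
\end{proof}

Our first characterization requires neither compactness nor convexity of
$\Uset$. For the Euclidean metric, the existence of a continuous $\delta$-GAS
Lyapunov function is due to \cite{Ang02}. The idea of adding up functions
attached to a sequence of thresholds goes back to \cite{Yos66}.

\begin{theorem}\label{thm:implication}
For a control system $\Sigma$ with an arbitrary input set and a metric $\dd$,
the following are equivalent:
\begin{itemize}
\item[(1)] $\Sigma$ is forward complete and has a $\delta$-ISS Lyapunov function
in implication form (respectively, a $\delta$-GAS Lyapunov function) for $\dd$;
\item[(2)] $\dd$ is continuous and $\Sigma$ is $\delta$-ISS (respectively,
$\delta$-GAS) for $\dd$.
\end{itemize}
If $(\Sigma,\dd)$ is tame, then the function in (1) can be taken smooth.
\end{theorem}

\begin{proof}
Lemma \ref{lem:direct} and (i) show that (1) implies (2). Assume (2). By Lemma
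\ref{lem:smooth}, it suffices to construct a regular Lyapunov function.

In the $\delta$-GAS case, Proposition 7 in \cite{Son98} provides
$\alpha_1,\alpha_2\in\Kinf$ with $\alpha_1(\beta(r,t))\le e^{-t}\alpha_2(r)$. We
apply Lemma \ref{lem:value} with $\Omega=\{w:\mis w=0\}$, $\sigma\equiv0$,
$\overline\alpha=\alpha_2^2$, and a Lipschitz $\Kinf$ minorant $\alpha$ of
$\alpha_1^2$.

In the $\delta$-ISS case, define for $k\in\Z$:
\begin{align*}
R_k&=\beta(2^{k+3},0)+2^k,\\
M_k&=2^k+\sup_{t\ge0}e^{2t}\bigl(\beta(2^{k+3},t)-2^k\bigr)_+,\\
\alpha_k(r)&=(r-2^{k+1})_++(M_k/R_k)(r-R_k)_+,\\
\overline\alpha_k(r)&=\sup_{t\ge0}e^{2t}\alpha_k\bigl(\beta(r,t)+2^k\bigr).
\end{align*}
We have $R_k,M_k\ge2^{k+3}$. Both suprema are finite, because their arguments
vanish for large $t$. By \eqref{eq:iss}, the hypothesis of Lemma \ref{lem:value}
holds with $\alpha_k$, $\overline\alpha_k$, $\sigma\equiv0$, and
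$\Omega=\{w:\gamma(\mis w)\le2^k\}$. We obtain regular functions $W_k\ge0$ with
the following properties:
\begin{itemize}
\item[(A)] $W_k(z)=0$ if $\beta(\dd(z),0)\le2^k$;
\item[(B)] $W_k(z)\le\overline\alpha_k(2^{k+3})=M_k-2^k$ if $\dd(z)\le2^{k+3}$;
\item[(C)] $W_k(z)\ge\dd(z)-2^{k+1}$ for all $z$, and $W_k(z)\ge M_k$ if
$\dd(z)\ge2R_k$;
\item[(D)] $DW_k(z,w)\le-W_k(z)$ if $\gamma(\mis w)\le2^k$.
\end{itemize}
Define $c_k>0$ for $k\in\Z$ by $c_0=1$ and $c_{k+1}=2^{-k-1}c_kM_k$, and put
$m_k=c_kM_k$. Then $m_{k+1}\ge8m_k$, and hence:
\begin{equation}\label{eq:tail}
\sum_{j\le k}m_j\le2m_k=2^{k+2}c_{k+1}.
\end{equation}
Let $V=\sum_{k\in\Z}c_k\min\{W_k,M_k\}$. By (A) and \eqref{eq:tail}, the series
converges uniformly on each set $\{z:\dd(z)\le R\}$, so $V$ is regular.
Moreover, $V(z)\le2m_k$ if $\beta(\dd(z),0)\le2^{k+1}$, and $V(z)\ge m_k$ if
$\dd(z)\ge2R_k$. Both $m_k$ and $R_k$ tend to $0$ as $k\to-\infty$ and to
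$\infty$ as $k\to\infty$. Thus (i) follows from (K1) and (K2).

Put $\chi(r)=2\beta(8\gamma(r),0)+2\gamma(r)$, and suppose that
$\dd(z)>\chi(\mis w)$. By (A) and (C), there is a neighborhood of $z$ on which
all but finitely many terms of $V$ are constant. If $2^k<\gamma(\mis w)$, then
$2R_k<\dd(z)$, so $W_k\ge M_k$ near $z$. For all other $k$, property (D)
applies. Consequently, every term of $V$ has a nonpositive Dini derivative at
$(z,w)$, and this derivative is at most $-c_kW_k(z)$ when $W_k(z)<M_k$.

Let $l$ be the largest index with $W_l(z)\ge M_l$, which exists by (A) and (C),
and put $S=\sum_{k>l}c_kW_k(z)$. Then $DV(z,w)\le-S$. By (B), we have
$\dd(z)>2^{l+3}$, so $W_{l+1}(z)\ge2^{l+2}$ by (C). Inequality \eqref{eq:tail}
now gives $V(z)\le2S$, and hence $DV(z,w)\le-V(z)/2$. Thus (iv) holds with
$\kappa=1/2$ and $\sigma=\overline\alpha\circ\chi$, where $\overline\alpha$ is
the upper bound in (i).
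\end{proof}

For the dissipation form we need one more lemma, which converts \eqref{eq:iss}
into an integral estimate. Its first step is a total stability argument. Its
last step parallels the discounting of past inputs known in discrete time
\cite{ART21}.

\begin{lemma}\label{lem:discount}
If $\Sigma$ is $\delta$-ISS and pulse-insensitive for $\dd$, then there are
$\alpha,\overline\alpha,\sigma\in\Kinf$, with $\alpha$ globally Lipschitz, such
that \eqref{eq:discount} holds for all $z$, all $t\ge0$, and all
$\omega\in\mathcal U^2$.
\end{lemma}

\begin{proof}
For $\upsilon,\upsilon'\in\mathcal U$, let
$E(\upsilon,\upsilon')=\sup_{x,\,t\ge0}\dd(\xi_{x\upsilon}(t),\xi_{x\upsilon'}(t))$.
Let $E_1(\upsilon,\upsilon')$ be the supremum of $\dd(\xi(t),\xi'(t))$ over all
$s\ge0$, all $t\in[s,s+1]$, and all solutions $\xi,\xi'$ on $[s,s+1]$ that are
driven by $\upsilon,\upsilon'$ and satisfy $\xi(s)=\xi'(s)$. Both $E$ and $E_1$
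satisfy the triangle inequality.

\emph{Step 1.} We show that for each $\varepsilon>0$ there is
$\eta=\eta(\varepsilon)>0$ such that:
\begin{equation}\label{eq:total}
E_1(\upsilon,\upsilon')\le\eta\quad\Longrightarrow\quad
E(\upsilon,\upsilon')\le\varepsilon .
\end{equation}
Choose successively $\rho>0$, $N\in\N$, and $\eta>0$ with
$\beta(\rho,0)+\rho\le\varepsilon$, $\beta(\rho,N)\le\rho/2$, and
$N\beta(\eta,0)\le\rho/2$. On an interval of length $N$, replace $\upsilon$ by
$\upsilon'$ on one unit subinterval at a time. Each replacement moves the
solution by at most $\eta$ during that subinterval, and by at most
$\beta(\eta,0)$ afterwards. So two solutions driven by $\upsilon$ and
$\upsilon'$ from a common point stay within $\rho/2$ of each other for time $N$.
If instead they start within $\rho$ of each other, their distance after time
$t\le N$ is at most $\beta(\rho,t)+\rho/2$. This is at most $\varepsilon$, and
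for $t=N$ it is at most $\rho$. Induction proves \eqref{eq:total}.

\emph{Step 2.} With $\tau$ as in Definition \ref{def:pulse}, choose
$\sigma_0\in\Kinf$ such that $\sigma_0(j)\ge j/\tau(j+1,2^{-j})$ for all
$j\in\N$. For $S\ge0$, let $\Gamma(S)$ be the supremum of
$E(\upsilon,\upsilon')$ over the pairs $\omega=(\upsilon,\upsilon')$ satisfying:
\begin{equation}\label{eq:window}
\int_s^{s+1}\sigma_0(\mis{\omega(t)})\,dt\le S\qquad\text{for all }s\ge0 .
\end{equation}
We show that $\Gamma$ is finite and that $\Gamma(S)\to0$ as $S\to0$.

Given such a pair and $r>0$, let $\upsilon_r\in\mathcal U$ be equal to
$\upsilon'$ where $\mis\omega\le r$, and to $\upsilon$ elsewhere. By
\eqref{eq:iss}, $E(\upsilon,\upsilon_r)\le\gamma(r)$. For $j\in\N$ with
$j\ge S$, the inputs $\upsilon_j$ and $\upsilon_{j+1}$ differ by at most $j+1$.
In each unit interval, they differ on a set of measure at most
$S/\sigma_0(j)\le\tau(j+1,2^{-j})$. Hence
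$E_1(\upsilon_j,\upsilon_{j+1})\le2^{-j}$. On each unit interval,
$\upsilon_j=\upsilon'$ for all large $j$. It follows that:
\begin{equation}\label{eq:layers}
E_1(\upsilon_J,\upsilon')\le2^{1-J}\qquad\text{for all }J\in\N
\text{ with }J\ge S .
\end{equation}
Choosing such a $J$ with $2^{1-J}\le\eta(1)$, we get
$\Gamma(S)\le\gamma(J)+1<\infty$.

Next, given $\varepsilon>0$, put $\eta=\eta(\varepsilon)$. Choose $J\in\N$ with
$2^{1-J}\le\eta/2$, and $r\in(0,1)$ with $\gamma(r)\le\varepsilon$. Suppose that
$S\le\min\{1,\sigma_0(r)\tau(J,\eta/2)\}$. The inputs $\upsilon_r$ and
$\upsilon_J$ differ by at most $J$, and only where $\mis\omega>r$. Thus
\eqref{eq:window} gives $E_1(\upsilon_r,\upsilon_J)\le\eta/2$. By
\eqref{eq:layers} and \eqref{eq:total}, we have
$E(\upsilon_r,\upsilon')\le\varepsilon$, and hence $\Gamma(S)\le2\varepsilon$.

By (K1), $\Gamma$ has a majorant $\gamma_0\in\Kinf$. Fix $z$ and $\omega$, and
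write $\ell(t)=\dd(\zeta_{z\omega}(t))$. Using $\delta$-GAS, the triangle
inequality, time invariance, and causality, we obtain for $0\le s\le t$:
\begin{equation}\label{eq:stepanov}
\ell(t)\le\beta(\ell(s),t-s)
+\gamma_0\Bigl(\sup_I\int_I\sigma_0(\mis{\omega})\Bigr),
\end{equation}
where $I$ ranges over the subintervals of $[s,t]$ of length at most one.

\emph{Step 3.} For $k\in\Z$, put $s_k=\gamma_0^{-1}(2^{k-1})$ and choose
$N_k\ge1$ with $\beta(2^{k+1},N_k)\le2^{k-1}$. Define $b_k>0$ by $b_0=1$ and
$b_{k+1}=e^{2N_k}b_k$. By enlarging $N_{-1},N_{-2},\dots$ in turn, we arrange
that $b_{l+1}\le s_l$ for all $l\le-2$. The function
\[
\mu(s)=s+\sum_{l\ge-1}b_{l+1}(2s/s_l-1)_+
\]
is then convex, belongs to $\Kinf$, and satisfies $\mu(s_l)\ge b_{l+1}$ for all
$l\in\Z$. Put $\sigma=\mu\circ\sigma_0$. Note that $b_k\to0$ as $k\to-\infty$
and $b_k\to\infty$ as $k\to\infty$. By (K1), there is $\overline\alpha\in\Kinf$
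such that $\overline\alpha(r)\ge b_{l+1}$ whenever $\beta(r,0)>2^{l-1}$. By
(K2), there is a Lipschitz $\alpha\in\Kinf$ with
$\alpha(r)\le\max\{b_k:2^k<r\}$ for $r>0$. It remains to prove that the
right-hand side of \eqref{eq:discount} is at least $b_k$ whenever
$\ell(t)>2^k$.

Put $t_k=t$ and $t_{l+1}=t_l-N_l$ for $l\ge k$. Let $l\ge k$ be the largest
index with $t_l\ge0$ and $\ell(t_l)>2^l$. By construction:
\begin{equation}\label{eq:weights}
b_k=e^{-2(t-t_{l+1})}b_{l+1}.
\end{equation}
Apply \eqref{eq:stepanov} on the interval $[(t_{l+1})_+,t_l]$. At least one of
the two terms on its right-hand side exceeds $2^{l-1}$.

Suppose that the first term does. If $t_{l+1}\ge0$, maximality of $l$ would give
$\ell(t_{l+1})\le2^{l+1}$, contradicting the choice of $N_l$. Hence $t_{l+1}<0$
and $\beta(\dd(z),0)>2^{l-1}$. Equality \eqref{eq:weights} then gives
$b_k\le e^{-2t}\overline\alpha(\dd(z))$.

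Suppose that the second term does. Then $\int_I\sigma_0(\mis\omega)>s_l$ for
some interval $I\subseteq[(t_{l+1})_+,t_l]$ of length at most one. Since
$\mu(0)=0$, Jensen's inequality gives
$b_{l+1}\le\mu(s_l)\le\int_I\sigma(\mis\omega)$. Every $s\in I$ satisfies
$s\ge t_{l+1}$, so \eqref{eq:weights} gives
$b_k\le\int_Ie^{-2(t-s)}\sigma(\mis{\omega(s)})\,ds$.
\end{proof}

The main result identifies the systems that admit a Lyapunov function in
dissipation form.

\begin{theorem}\label{thm:main}
For a control system $\Sigma$ with an arbitrary input set and a metric $\dd$,
the following are equivalent:
\begin{itemize}
\item[(1)] $\Sigma$ is forward complete and has a $\delta$-ISS Lyapunov function
in dissipation form for $\dd$;
\item[(2)] $\dd$ is continuous, and $\Sigma$ is $\delta$-ISS and
pulse-insensitive for $\dd$;
\item[(3)] $\dd$ is continuous, $\Sigma$ is forward complete, and there are
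$\underline\alpha,\overline\alpha,\sigma\in\Kinf$ and $\kappa>0$ such that, for
all $z$, $\omega$, and $t\ge0$:
\[
\underline\alpha(\dd(\zeta_{z\omega}(t)))\le e^{-\kappa t}\overline\alpha(\dd(z))
+\int_0^te^{-\kappa(t-s)}\sigma(\mis{\omega(s)})\,ds .
\]
\end{itemize}
If $(\Sigma,\dd)$ is tame, then the function in (1) can be taken smooth. In
particular, it can be taken smooth whenever $\Uset$ is compact.
\end{theorem}

\begin{proof}
Lemma \ref{lem:direct} shows that (1) implies (3). The integral in (3) is at
most $\sigma(\|\upsilon-\upsilon'\|_\infty)/\kappa$, which gives $\delta$-ISS.
For $t\le1$ and inputs as in Definition \ref{def:pulse}, it is at most
$\tau(R,\varepsilon)\sigma(R)$. So we may take
$\tau(R,\varepsilon)=\underline\alpha(\varepsilon)/\sigma(R)$, and (3) implies
(2). If (2) holds, then Lemma \ref{lem:discount} and Lemma \ref{lem:value}, with
$\Omega=\Uset^2$, provide a regular Lyapunov function in dissipation form. The
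claims about smoothness follow from Lemma \ref{lem:smooth} and Remark
\ref{rem:tame}.
\end{proof}

For globally Lipschitz systems and uniformly continuous metrics, we obtain the
equivalence asserted in \cite{ZM11} with no assumption on the input set. In
particular, $\Uset=\R^m$ is allowed.

\begin{corollary}\label{cor:lipschitz}
Let $\dd$ be a uniformly continuous metric, such as the Euclidean one. Let
$\Sigma$ be a control system with an arbitrary input set such that, for some
$L>0$ and $\rho\in\Kinf$:
\[
\|f(x,u)-f(x',u')\|\le L\|x-x'\|+\rho(\|u-u'\|)
\]
for all $x,x'\in\R^n$ and $u,u'\in\Uset$. Then $\Sigma$ is $\delta$-ISS for
$\dd$ if and only if it has a smooth $\delta$-ISS Lyapunov function in
dissipation form for $\dd$.
\end{corollary}

\begin{proof}
The system is forward complete, and the pair is tame by Remark \ref{rem:tame}.
Suppose that, on $[0,1]$, two inputs differ by at most $R$ and only on a set of
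measure at most $\tau$. Gronwall's inequality gives
$\|\xi_{x\upsilon}(t)-\xi_{x\upsilon'}(t)\|\le e^L\rho(R)\tau$ for all $x$ and
all $t\le1$. Hence $\Sigma$ is pulse-insensitive for $\dd$, and Theorem
\ref{thm:main} applies.
\end{proof}

The notion of $\delta_\exists$-ISS leaves the metric free. This freedom does not
help for system \eqref{eq:counter}, whose trajectories reach a fixed compact set
from arbitrarily far away within one unit of time. The next theorem shows that,
for systems with a compact input set and a bounded trajectory, excluding this
behavior is enough.

\begin{theorem}\label{thm:metric}
Let $\Sigma$ be a backward complete control system with compact $\Uset$. Assume
that at least one trajectory is bounded on $\R_0^+$, as is the case when there
is an equilibrium. Then the following are equivalent:
\begin{itemize}
\item[(1)] $\Sigma$ is forward complete and has a smooth $\delta$-ISS Lyapunov
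function in dissipation form for some metric;
\item[(2)] $\Sigma$ is $\delta$-ISS for some continuous metric.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, (1) implies (2). Assume that (2) holds for $\dd$. By
the same theorem, it suffices to find a continuous metric $\dd'$ for which
$\Sigma$ is $\delta$-ISS and pulse-insensitive. We obtain $\dd'$ by shrinking
$\dd$ slowly near infinity.

The metric $\sup_{t,\upsilon}\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon}(t))$ lies
between $\dd(x,x')$ and $\beta(\dd(x,x'),0)$. It is therefore continuous, and
$\Sigma$ is $\delta$-ISS for it. Replacing $\dd$ by a small multiple of this
metric, and changing $\beta$ and $\gamma$ accordingly, we may assume that:
\begin{equation}\label{eq:nonexp}
\dd(\xi_{x\upsilon}(t),\xi_{x'\upsilon}(t))\le\dd(x,x'),\qquad
\gamma(\operatorname{diam}\Uset)\le1 .
\end{equation}
We use Proposition 5.1 in \cite{LSW96}: for a forward complete system with a
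compact input set, the states reachable from a bounded set within a bounded time
form a bounded set. Applied to $-f$, it shows that the states from which a
bounded set can be reached within a bounded time also form a bounded set.

Let $\xi_{x_*\upsilon_*}$ stay in a closed Euclidean ball $B$, and let $S$ be a
larger concentric sphere. By compactness, the $\dd$-distance $\nu$ between $B$
and $S$ is positive. Given $R>0$, choose $T$ with $\beta(R,T)<\nu$, and let
$\dd(x,x_*)\le R$. Then $\xi_{x\upsilon_*}(t)\notin S$ for all $t\ge T$. Since
$\dd(\cdot,x_*)$ is bounded on the segment from $x_*$ to $x$, the image of this
segment under $y\mapsto\xi_{y\upsilon_*}(t)$ also avoids $S$ for large $t$. This
image is connected and meets $B$, so $\xi_{x\upsilon_*}(t)$ lies inside $S$ for
large $t$, and hence also for $t=T$. It follows that every $\dd$-ball is bounded
in the Euclidean sense.

Define $p(x)=\inf_{t\ge0,\,\upsilon}\bigl(t+\dd(\xi_{x\upsilon}(t),x_*)\bigr)$.
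By the preceding two paragraphs, $p(x)\to\infty$ as $\|x\|\to\infty$. Moreover,
\eqref{eq:nonexp} and concatenation of inputs give:
\[
p(x)\le p(y)+\dd(x,y),\qquad p(x)\le t+p(\xi_{x\upsilon}(t)).
\]
Put $b(t)=\beta(2,t)$. Choose $0=t_0<t_1<\cdots$ with increasing gaps and with
$b(t_j)\le(j+2)^{-3}$ for $j\ge1$. Let $\lambda$ be the piecewise linear
function with $\lambda(t_j)=j+1$. It is concave, increasing, and unbounded, and
$\lambda(t)^2b(t)\to0$ as $t\to\infty$. Since $\lambda(0)=1$, we have
$\lambda(s+t)\le\lambda(s)+\lambda(t)-1\le\lambda(s)\lambda(t)$. The weight
$q(x)=1/\lambda(p(x))\in(0,1]$ therefore tends to zero as $\|x\|\to\infty$ and
satisfies:
\begin{equation}\label{eq:weight}
q(y)\le\lambda(\dd(x,y))\,q(x),\qquad
q(\xi_{x\upsilon}(t))\le\lambda(t)\,q(x).
\end{equation}

We now use the usual construction of a metric by chains. A chain from $x$ to
$x'$ is a sequence $x=y_0,\dots,y_N=x'$ with $\dd(y_{i-1},y_i)\le1$ for all $i$.
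Chains exist because $\dd$ is uniformly continuous on segments. The length of a
chain is $\sum_i\dd(y_{i-1},y_i)$, and its cost is:
\[
\sum_{i=1}^N\max\{q(y_{i-1}),q(y_i)\}\,\dd(y_{i-1},y_i).
\]
Let $\dd'(x,x')$ be the infimum of the costs. It is symmetric and satisfies the
triangle inequality. If the initial part of a chain up to $y_i$ has length $s$,
then $q(y_i)\ge1/\lambda(p(x)+s)$. Hence
$\dd'(x,x')\ge\int_0^{\dd(x,x')}ds/\lambda(p(x)+s)$, and $\dd'$ is a metric.
Chains with one link give:
\begin{equation}\label{eq:onelink}
\dd'(x,x')\le\max\{q(x),q(x')\}\,\dd(x,x')\le\dd(x,x')
\qquad\text{if }\dd(x,x')\le1 .
\end{equation}
In particular, $\dd'$ is continuous.

To prove $\delta$-GAS for $\dd'$, write $r=\dd'(x,x')$ and
$r_t=\dd'(\xi_{x\upsilon}(t),\xi_{x'\upsilon}(t))$. Moving every point of a
chain along its trajectory and using \eqref{eq:nonexp} and \eqref{eq:weight}, we
get $r_t\le\lambda(t)r$.

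Suppose next that $b(t)\le1$. Cut a chain from $x$ to $x'$ into consecutive
pieces with lengths in $[1,2]$, followed by a final piece of length less than
one. Keep only the endpoints of the pieces, and move them along their
trajectories for time $t$. Consecutive points are now at $\dd$-distance at most
$b(t)$, so they form a chain. By \eqref{eq:weight}, a nonfinal piece with
endpoints $y,y'$ had cost at least $\max\{q(y),q(y')\}/\lambda(2)$. The link
that replaces it has cost at most $\lambda(t)b(t)\max\{q(y),q(y')\}$. The link
that replaces the final piece has cost at most $b(t)$. Therefore
$r_t\le\lambda(2)\lambda(t)b(t)(1+r)$. When $b(t)>1$, this bound follows from
$r_t\le\lambda(t)r$. Taking the geometric mean of the two bounds, we obtain for
all $t\ge0$:
\[
r_t\le\sqrt{\lambda(2)\lambda(t)^2b(t)}\,\sqrt{r(1+r)} .
\]
The first factor is continuous and tends to zero, so the right-hand side has a
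$\KL$ majorant. Also, \eqref{eq:nonexp} and \eqref{eq:onelink} give
$\dd'(\xi_{x\upsilon}(t),\xi_{x\upsilon'}(t))
\le\gamma(\|\upsilon-\upsilon'\|_\infty)$. By the triangle inequality, $\Sigma$
is $\delta$-ISS for $\dd'$.

Finally, let $\varepsilon>0$. By \eqref{eq:nonexp}--\eqref{eq:onelink}, we have
$\dd'(\xi_{x\upsilon}(t),\xi_{x\upsilon'}(t))\le\lambda(1)q(x)$ for all inputs
and all $t\le1$. This is at most $\varepsilon$ when $x$ is outside some bounded
set. Trajectories that start in that set remain in a compact set $K$ during
$[0,1]$. Let $L$ be a common Lipschitz constant of the maps $f(\cdot,u)$ on $K$.
If the inputs differ on a subset of $[0,1]$ of measure at most $\tau$, then
Gronwall's inequality gives, for such $x$ and for $t\le1$:
\[
\|\xi_{x\upsilon}(t)-\xi_{x\upsilon'}(t)\|\le2\tau e^L\max_{K\times\Uset}\|f\| .
\]
Since $\dd'$ is uniformly continuous on $K$, the $\dd'$-distance is at most
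$\varepsilon$ for small $\tau$. Thus $\Sigma$ is pulse-insensitive for $\dd'$.
\end{proof}

System \eqref{eq:counter} has an equilibrium at the origin, so backward
completeness cannot be dropped from Theorem \ref{thm:metric}.

We close by showing that tameness cannot be dropped from the smoothness claims
in Theorems \ref{thm:implication} and \ref{thm:main}. Non-incremental examples
in which noncompact input sets prevent smoothness appear in Section 8 of
\cite{LSW96} and in \cite{RS00}. The following example is incremental, real
analytic, and has an additive input.

\begin{theorem}\label{thm:nonsmooth}
Let $a(s)=\log(1+e^s)$ and $\Uset=\R^2$. Consider the system with state
$x=(c,y)\in\R^2\times\R^2$ given, for $\{i,j\}=\{1,2\}$, by:
\begin{equation}\label{eq:nonsmooth}
\dot c_i=-c_i+u_i,\qquad
\dot y_i=-2y_i-a(c_i)\tanh(y_i-y_j)-a(-c_i)\tanh y_i .
\end{equation}
This control system is $\delta$-ISS and pulse-insensitive for the Euclidean
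metric. However, there is no metric for which it has a $C^1$ Lyapunov function
of any of the three kinds in Definition \ref{def:lyap}.
\end{theorem}

\begin{proof}
The input is additive and the drift is smooth with linear growth, so
\eqref{eq:nonsmooth} is a forward complete control system. Since $a\ge0$ and
$|a'(s)|+|a'(-s)|\le1$, in each row of $\partial f/\partial x$ the diagonal
entry plus the absolute values of the other entries is at most $-1$. The same
holds for the average of $\partial f/\partial x$ over a segment. By considering
the coordinates in which $|x_k-x_k'|$ is largest, we see that
$W(x,x')=\max_k|x_k-x_k'|$ satisfies $DW(z,w)\le-W(z)+\mis w$. Theorem
\ref{thm:main} gives the first assertion.

A $C^1$ Lyapunov function $V$ of any of the three kinds satisfies (ii). The
left-hand side of (ii) is affine in $u\in\R^2$ and bounded above, so
$\partial V/\partial c_i+\partial V/\partial c_i'=0$ everywhere. Hence
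$H(y)=V((c,y),(c,0))$ does not depend on $c$. Let $G(c,y)$ denote the right-hand
side of the equation for $y$. Condition (ii) at $x=(c,y)$, $x'=(c,0)$, and $u=c$
gives:
\begin{equation}\label{eq:H}
\nabla H(y)\cdot G(c,y)\le-\kappa H(y)<0
\qquad\text{for all }c\in\R^2\text{ and }y\ne0 .
\end{equation}
Divide by $a(|c_i|)$, and let $c_i\to+\infty$ and $c_i\to-\infty$ with $c_j$
fixed. We obtain:
\[
\frac{\partial H}{\partial y_i}\tanh(y_i-y_j)\ge0,\qquad
\frac{\partial H}{\partial y_i}\tanh y_i\ge0 .
\]
Thus $\partial H/\partial y_i=0$ wherever $0<y_i<y_j$, for $i=1,2$. By
continuity, $\nabla H(1,1)=0$, which contradicts \eqref{eq:H}.
\end{proof}

\begin{remark}
The same proof applies to any smooth $a\ge0$ with $|a'|\le1/2$ that is bounded
on $(-\infty,0]$ and tends to infinity at $+\infty$. The Lipschitz constant of
$f(\cdot,u)$ on the ball of radius $R$ can thus be made to grow arbitrarily
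slowly with $R$. In this sense, the global Lipschitz assumption in Corollary
\ref{cor:lipschitz} is sharp.
\end{remark}

\end{document}
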